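# AN APPROXIMATION SCHEME FOR THE AVERAGE-COST MAINTENANCE OF MANY MONOTONELY DETERIORATING COMPONENTS

Claude

*Autonomous unpublished manuscript*

We study a system of independent, fully observed components that deteriorate in discrete time. Each is a finite, stochastically monotone Markov chain with nondecreasing paths, a nondecreasing running cost and a constant replacement cost. Any set of components can be replaced at once for one shared set-up cost.

For every $\epsilon>0$ we construct a strategy whose long-run average cost is at most $1+\epsilon$ times that of the best adaptive strategy. The number of arithmetic operations is polynomial in the size of the component data, with an exponent independent of $\epsilon$. The components may all be different, and their number, time scales and cost ratios are unrestricted.

*Key words.* Dynamic programming, condition-based maintenance, simultaneous events, approximation scheme.

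**1. Introduction.** When several components can be replaced for a single set-up cost, the decision about each depends on the condition of all the others. The dynamic program then has exponentially many states and actions. We show that under the classical hypothesis of monotone deterioration [2], its average-cost version can be solved to any fixed relative accuracy in polynomial time.

Problems of this kind [5] motivated the discrete event dynamic programming of L'Ecuyer and Haurie [10]. In their model events may be simultaneous, and it is their cost that limits their number. This local contraction hypothesis controls the number of iterations of the dynamic programming procedure, and [6] gives bounds when the iterations are approximate. It does not reduce the work in one iteration, which is the obstacle when there are many components.

The maintenance literature, surveyed in [13], offers structural results [15], bounding procedures [9], and stochastic programming methods and heuristics [8, 18]. Worst-case guarantees are known for deterministic relatives of the problem: constant factors for modular maintenance [11], and approximation schemes for joint replenishment [14, 17]. Large populations of similar controlled processes can be treated asymptotically or by subsampling [1, 4]. We know of no published approximation scheme for the stochastic problem considered here.

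The proof starts from the observation of [10] that costs limit the number of events. We use it to run a simulated system whose clock sometimes jumps ahead, so that several of its events take place at one real instant. This reduces the problem to one with bounded costs. Short-lived components are then controlled jointly through a bounded number of additive statistics. Long-lived components follow independent rules, coordinated by a dynamic program over time scales. Two devices are borrowed. Approximating a function of a sum by exponentials is due in this context to Li and Deshpande [12], and discarding a light set of scales is the shifting argument of [7]. Separation of time scales also plays a role in [17].

The result concerns the average cost, whereas [10] treats discounting. It does not cover partial repair or costly inspection. The dependence on $\epsilon$ is very large, so the scheme settles a question of complexity and is not meant for numerical use.

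§2 gives the model and the theorem, and §3 the reduction to bounded costs. §4 treats finite-horizon problems with many components. In §5 we define plans and compute a nearly best one. We show in §6 that any plan can be carried out, and in §7 that some plan is nearly optimal.

**2. The maintenance model.** Component $i=1,\dots,n$ has states $0,\dots,m_i$, where $0$ means new. It has a transition matrix $P_i$, a replacement cost $c_i\ge0$ and a running cost $f_i$ with values in $[0,\infty]$. We assume that

$$P_i(x,x')=0\quad\text{for }x'<x,\tag{1}$$

$$\sum_{x'\ge z}P_i(x,x')\ \text{ is nondecreasing in }x\text{ for each }z,\tag{2}$$

$$f_i\text{ is nondecreasing and }f_i(0)<\infty.\tag{3}$$

In period $t$ the decision maker observes the state vector $X(t)$ and may call an *event*, at cost $K\ge0$. At an event any set of components, possibly empty, is instantly replaced by new ones, at cost $c_i$ each. Let $Y(t)$ be the resulting state. The running cost $F(Y(t))=\sum_if_i(Y_i(t))$ is paid, and the components then move independently according to the $P_i$.

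Compulsory replacement on failure is modeled by $f_i(m_i)=\infty$. A failure surcharge $b_i$ is then modeled by adding $b_iP_i(x,m_i)$ to $f_i(x)$, which preserves (3). Age replacement with increasing failure rates and bounded lifetimes is a special case.

Strategies may be randomized and history dependent. The *cost* of a strategy is the upper limit of its expected cost per period, and $g^*$ is the least cost.

THEORE​M 1. *For each $\epsilon>0$ there is an algorithm that, given a system satisfying* (1)–(3) *with rational data of total length $N$, constructs a strategy of cost at most $(1+\epsilon)g^*$. The construction takes at most $C_\epsilon N^a$ arithmetic operations and comparisons, where $a$ is an absolute constant. Running the strategy takes an expected number of such operations and uniform random draws per period that obeys the same bound.*

We call a computation *efficient* if it obeys a bound of this form. The symbol $O(\cdot)$ hides only absolute constants.

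By (1)–(2) and the quantile construction, we can write $X_i(t+1)=\xi_{i,t}(Y_i(t))$. Here the $\xi_{i,t}$ are independent nondecreasing random maps, identically distributed in $t$, with $\xi_{i,t}(x)\ge x$. After each transition the decision maker can draw $\xi_{i,t}$ from its conditional law, so we may assume that the maps are observed. We often use the following *domination* property. If two copies of a component are driven by the same maps, and the lower one is replaced whenever the higher one is, then their order is preserved.

The optimal cost does not depend on the initial state. Indeed, any system can be renewed at once, and a new system can imitate any other by domination. After deleting actions of infinite cost we have a finite decision process, so an optimal stationary policy exists [16]. Starting it from a stationary law gives the *optimal process*, whose expected cost in each period is $g^*$. We write $\nu_i$ for the probability that it replaces component $i$ in a given period.

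**3. Simultaneous events and a change of clock.** A strategy is *cyclic* if, at regular intervals, it replaces all components and starts afresh. The following proposition is proved in §§4–7.

PROPOSITION 2. *Fix $B\ge1$ and $\epsilon\in(0,1/2]$. There is an efficient algorithm for systems with $K,c_i,f_i\le B$ whose output, if any, is a cyclic strategy and an upper bound $v$ on its cost. The cycle length is at most a constant times $n$, and the strategy runs efficiently. If $g^*\le1$, there is an output and $v\le g^*+O(\epsilon)$.*

For an integer $\Delta\ge1$, the *coarse system* has matrices $P_i^\Delta$, running costs $\Delta f_i$, and the same $K$ and $c_i$.

LEMMA 3. (a) *The optimal cost of the coarse system is at most $\Delta g^*$.*

(b) *A cyclic coarse strategy of cost at most $v<\epsilon K$ yields a strategy for the original system of cost at most*

$$\frac{(1+\epsilon)v}{\Delta\,(1-v/(\epsilon K))}.\tag{4}$$

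PROOF. (a) Simulate the optimal process, and postpone its events and replacements to the next multiple of $\Delta$. The state at time $k\Delta$ is then at most $Y(k\Delta)$. The bound follows by stationarity.

(b) Apply the coarse strategy to a virtual system that makes $\Delta$ steps in each coarse period. While the virtual running cost $F$ is at most $\epsilon K/\Delta$, each step takes one real period and uses the real maps. Once it exceeds this level, the remaining steps of the coarse period are simulated with private maps and take no real time. Virtual replacements are copied at once in the real system, and events falling at the same real instant are merged. The virtual system has the correct law, and it dominates the real one.

Consider the real running cost during one coarse period. It is at most $\epsilon K$. If the next coarse period does not begin with an event, then by (1) and (3) it is also at most the coarse running cost of that next period. Hence the real cost of a cycle is at most $1+\epsilon$ times its coarse cost.

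A coarse period in which steps are skipped is followed by an event or by a coarse running cost above $\epsilon K$. The expected fraction of such periods is therefore at most $v/(\epsilon K)$. The renewal-reward theorem gives (4). ■

PROOF OF THEOREM 1. We may take $\epsilon$ small. Run each component with $c_i>K/\epsilon$ separately, using its optimal policy for $K=0$ and calling its own events. This costs at most $1+\epsilon$ times its share of the cost of the optimal process. So we may assume $c_i\le K/\epsilon$ for all $i$.

Let $g_i$ be the optimal cost of component $i$ alone with set-up cost $K$, which can be computed by linear programming. Then $\max_i g_i\le g^*\le\sum_i g_i$. If all $g_i$ vanish we are done. Otherwise one of $O(\log 2n)$ guesses $\hat g$ satisfies $g^*\le\hat g\le2g^*$.

For each guess, form the coarse system with $\Delta=\max(1,\lfloor\epsilon^2K/\hat g\rfloor)$, and scale its costs so that $\Delta\hat g=1$. Then $K\le2/\epsilon^2$, and $K\ge1/\epsilon^2$ if $\Delta>1$. For the correct guess, Lemma 3(a) shows that the coarse optimal cost is at most $\Delta g^*\in[1/2,1]$. Discard the guess if some coarse running cost $f_i(0)$ exceeds $1$.

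Next truncate each coarse running cost at $K+c_i+f_i(0)$. A strategy for the truncated system can be imitated at no greater cost. Copy its replacements, and in addition replace at once any component whose running cost exceeds the truncation level.

Proposition 2 now applies with $B=5/\epsilon^3$. If $\Delta>1$, we require $v\le\epsilon K/2$ and use Lemma 3(b). The correct guess gives the bound $(1+O(\epsilon))g^*$ in the original units. We keep the guess with the smallest bound and rescale $\epsilon$.

Finally, $\log\Delta$ is polynomial in $N$, so the powers of $P_i$ can be computed efficiently by squaring. The requirement on $v$ ensures that a cycle takes positive real time with probability at least $1/2$. Thus the strategy runs efficiently. ■

**4. Finite horizons with many components.** A *frame* is a finite rooted tree together with a constant $C_0$. An *item* has a finite set of states at each node. For each state and each outgoing edge it has two local actions, possibly identical. Each action has a nonnegative cost and a law for the state at the next node.

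Given a finite collection $z=(z_i)$ of items with their current states, the controller at a nonterminal node has two options. It may quit and pay $C_0$, or it may choose an edge and one local action for each item. The items move independently and their costs add. Let $V(z)$ be the optimal expected cost. Let $\bar V(z_i)$ be the largest expected cost that item $i$ alone can incur, over all choices of edges and local actions.

We write $|\cdot|$ for the $\ell^1$ norm. A function $G$ on $\mathbb R_+^d$ is *saturating* at level $A$ if $G(\Lambda)=G(\Lambda\wedge A)$, the minimum being taken in each coordinate.

LEMMA 4. *For each frame, node and $\theta>0$, there are constants $d,C$, a Lipschitz saturating function $G$, and features $\phi(z_i)\in\mathbb R_+^d$ such that, for all collections $z$,*

$$\Big|V(z)-G\Big(\sum_i\phi(z_i)\Big)\Big|\le\theta,\qquad|\phi(z_i)|\le C\bar V(z_i).\tag{5}$$

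*The features and a $\theta$-optimal randomized strategy can be computed efficiently.*

PROOF. We first show how to take expectations. Let $G$ be Lipschitz and saturating, and let the $\psi_i$ be independent random vectors in $\mathbb R_+^d$. By the Weierstrass theorem, $G(\Lambda)$ is uniformly close to a finite sum $\sum_ka_ke^{-k\cdot\Lambda}$ with $k\in\mathbb Z_+^d$. Therefore

$$E\,G\Big(\sum_i\psi_i\Big)\approx\sum_ka_k\exp\Big(-\sum_i\phi_{i,k}\Big),\qquad\phi_{i,k}=-\log Ee^{-k\cdot\psi_i}\le E\,k\cdot\psi_i.\tag{6}$$

The new function can be made saturating with an arbitrarily small further error.

We now use backward induction on the tree; at a leaf $V=0$. Fix an edge. Let $U(z,a)$ be the minimum of $C_0$ and the optimal cost when this edge and the local actions $a=(a_i)$ are chosen. By the induction hypothesis and (6), $U$ is within $\theta$ of $G(\sum_i\psi_i^{a_i})$ for some Lipschitz saturating $G$. The features satisfy $|\psi_i^{a_i}|\le C\bar V(z_i)$, and one coordinate records the immediate cost. Let $L$ be the Lipschitz constant and $A$ the saturation level. We may truncate each $\psi_i^{a_i}$ at $A$. Note that $U$ does not decrease when items are added.

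A *local rule* chooses each $a_i$ independently, with a probability that depends only on $(\psi_i^0,\psi_i^1)$. We claim that there is a fixed finite family of local rules with the following property. For every $z$, one of the rules yields an action $a$ with $U(z,a)\le\min U(z,\cdot)+5\theta$, with probability bounded below by a constant.

Let $a^*$ be a minimizer and $\Lambda^*=\sum_i\psi_i^{a_i^*}$. Fix rapidly increasing levels $A=A_0<\dots<A_{d+1}$. For some $r\le d$, no coordinate of $\Lambda^*$ lies in $[A_r,A_{r+1})$. Let $I$ be the set of coordinates below $A_r$, and let $|\cdot|_I$ be the norm restricted to $I$. Thus $|\Lambda^*|_I\le dA_r$.

For $j\notin I$, we can form $\lfloor A_{r+1}/2A\rfloor$ disjoint groups of items that each contribute at least $A$ to $\Lambda_j^*$. Take the group of least $I$-norm for each such $j$, and call their union the *anchor*. If the levels increase fast enough, the anchor has $I$-norm at most $\theta/L$. It saturates every coordinate outside $I$.

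Put $\kappa=\theta/(LdA_r)$, which we may assume is less than $1$. Call an item *lopsided* if one of $|\psi_i^0|_I,|\psi_i^1|_I$ is at most $\kappa$ times the other. The rule gives such an item the action of smaller $I$-norm.

For the other items, the vectors $w_i=(\psi_i^1-\psi_i^0)_I$ satisfy $\sum_i|w_i|\le\Gamma=(1+1/\kappa)dA_r$. Fix a small $\mu>0$. The rule tosses a fair coin for each item with $|w_i|\ge\mu$, and there are at most $\Gamma/\mu$ of these. The remaining items with $w_i\neq0$ are classified by the direction $w_i/|w_i|$, using a fixed partition into cells of diameter at most $\mu$. Within a class, action $1$ is chosen with probability equal to the $|w_i|$-weighted mean of $a_i^*$, rounded to a grid of mesh $\mu$. Items with $w_i=0$ take action $0$. Only finitely many rules arise in this way.

The coins all agree with $a^*$ with probability at least $2^{-\Gamma/\mu}$. For the classified items, the sum $\sum_i(a_i-a_i^*)w_i$ has expected norm at most $2\mu\Gamma+\sqrt{d\mu\Gamma}$. For small $\mu$, its norm is therefore at most $\theta/L$ with probability at least $1/2$.

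Suppose that both events occur. Add to $(z,a)$ a copy of the anchor and a copy of each lopsided item with $a_i\ne a_i^*$, all with their actions $a_i^*$. The enlarged feature sum is saturated outside $I$. On $I$ it is within $3\theta/L$ of $\Lambda^*$. Since enlarging the collection does not decrease $U$, the claim follows.

Apply every rule a large constant number of times, independently, to obtain a list of actions $a^1,\dots,a^b$. Then

$$E\min_{l\le b}G\Big(\sum_i\psi_i^{a_i^l}\Big)$$

is within $O(\theta)$ of $\min_aU(z,a)$. The vectors $(\psi_i^{a_i^l})_{l\le b}$ are independent over $i$, so (6) applies again. Taking the minimum over the edges and rescaling $\theta$ proves (5).

The strategy draws these lists at each node. It takes the edge and action with the least estimate, or quits if that estimate is at least $C_0-\theta$. It loses $O(\theta)$ per level of the tree.

All functions $G$ and all rules are fixed in advance. The proof uses only collections whose size is a constant multiple of the original size $n$. Hence it suffices to compute the bounded features from below, to within a small constant divided by $n$. This is efficient. ■

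**5. Time scales and plans.** From now on $K,c_i,f_i\le B$. Define the constants

$$h_0=\lceil B/\epsilon\rceil,\quad p=\epsilon/B,\quad q=\frac p{h_0+1},\quad M=\frac{4B+2h_0}p,\quad W=1+\frac{2(M+2)}p,$$

$$\frac1\delta=\Big\lceil\frac{h_0+2}\epsilon\Big\rceil,\qquad D=h_0+2+\delta^{-2},\qquad R=\frac{D(M+1)}{pq\epsilon}.$$

Let $\zeta$ be the reciprocal of an integer, so small that

$$\zeta\le\delta^2,\qquad(h_0+1)R\zeta\le\epsilon,\qquad7DW\zeta\le pq\epsilon.\tag{7}$$

Put $m=\lceil W/\delta\rceil$ and $S=\zeta^{-2m}$.

*Weights.* The *exposure* $e_i^s(x)=(P_i^sf_i)(x)$ is the expected running cost $s$ periods after state $x$, in the absence of replacement. It is nondecreasing in $x$ and in $s$. Let $\tau_i(z)\in[1,\infty]$ be the expected time that a new component spends in $\{0,\dots,z\}$.

The algorithm tries each $h\in\{0,\dots,h_0\}$. Given $h$, define the *weight* and the *time scale* of component $i$ by

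$$\omega_i=\frac1n+\min_z\Big[e_i^h(z)+\frac{c_i}{\tau_i(z)}\Big],\qquad T_i=\frac{c_i}{\omega_i}\le nB.$$

The states up to a minimizing $z$ are called *safe*. We discard $h$ unless $\sum_i\omega_i\le W$.

LEMMA 5. (a) *Suppose that a new component is replaced whenever it leaves $\{0,\dots,z\}$. Then the expected number of replacements up to a bounded stopping time $L$ is at most $EL/\tau_i(z)$.*

(b) *In the optimal process, $P(Y_i\le z)/\tau_i(z)\le\nu_i$.*

PROOF. Write $\tau=\tau_i(z)$. If $\tau=\infty$, then some state $x\le z$ is absorbing. By (2) a new component never passes $x$, and both statements are trivial.

Otherwise let $\rho(x)$ be the expected remaining time in $\{0,\dots,z\}$ from state $x$, so that $0\le\rho\le\tau$ by domination. In (a), let $Z_t$ be the state after the decision and $N_t$ the number of replacements so far. Then $\rho(Z_t)+t-\tau N_t$ is a martingale starting at $\tau$, which gives the bound. In (b), deterioration lowers $E\rho$ by $P(Y_i\le z)$ per period, while replacement raises it by at most $\tau\nu_i$. ■

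We say that a component is *guarded* if it is treated as in (a), with the safe states. Its replacements then cost at most $\omega_i$ per period, and its exposure $e_i^h$ after each decision is at most $\omega_i$.

*Classes of components.* We use a block length $H\ge h_0$ and slot lengths $\ell_k=\ell_1S^{k-1}$, where $\ell_1$ is a multiple of $H/\delta$. Let $k^*$ be the least $k\ge1$ with $\zeta\ell_{k+1}\ge nB$. Component $i$ is

- *fast* if $T_i\le\zeta H$;
- *slow, of band* $k\le k^*$, if $\ell_k/\zeta\le T_i\le\zeta\ell_{k+1}$;
- *residual* otherwise.

The fast components satisfy $\sum c_i\le\zeta WH\le\epsilon H$.

Below, $C$ denotes constants that depend only on $B,\epsilon,H$. We will need two error terms of the form $C\ell_1^{-1/2}$ to be at most $\epsilon$. Let $\ell_*(H)$ be a multiple of $H/\delta$ such that this holds whenever $\ell_1\ge\ell_*(H)$.

We can choose $H$ and $\ell_1$ from a fixed finite set so that

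$$\sum_{i\text{ residual}}\omega_i\le2\delta.\tag{8}$$

To see this, put $H_1=h_0$ and $H_{j+1}=S\ell_*(H_j)/\zeta$. The intervals $(\zeta H_j,S\ell_*(H_j))$ are disjoint. So for some $j\le m$, the components with $T_i$ in that interval have total weight at most $\delta$. Take $H=H_j$. The $m$ choices $\ell_1=\ell_*(H)\zeta^{-2l}$, $0\le l<m$, give disjoint sets $\bigcup_k(\zeta\ell_k,\ell_k/\zeta)$. One of these also carries weight at most $\delta$, and (8) follows.

*The block problem.* Let $s\le h$; we call $s$ the *patience*. A *reference* $y$ declares each slow component either absent, or present in a state $y_i$. It is *$s$-admissible* if $e_i^s(y_i)\le R\omega_i$ for all present $i$.

For such a $y$, consider the following problem with $H$ periods. The first period has an event, and there are never more than $s$ consecutive periods without one. The fast components start new and are controlled as usual. Each present slow component is represented by a *proxy*. The proxy deteriorates and incurs running costs as usual, but it is put back in state $y_i$ free of charge at every event. Let $J^s(y)$ be the optimal expected total cost. It does not increase when proxies are removed.

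This problem fits a frame whose edges record the events, with a dummy item paying $K$. We take $C_0=H(B+H+W+RW)$. Quitting is then of no advantage, since replacing all fast components in every remaining period costs at most $C_0$.

A proxy has $\bar V\le H(s+1)e_i^s(y_i)$. Apply Lemma 4, and absorb the features of the fast and dummy items into the function. We obtain features $\phi_i^s$ and $C$-Lipschitz functions $G^s\ge0$ with

$$\Big|\frac{J^s(y)}H-G^s\Big(\sum_{i\text{ present}}\phi_i^s(y_i)\Big)\Big|\le\epsilon,\qquad|\phi_i^s(y_i)|\le Ce_i^s(y_i).\tag{9}$$

We stack the features as $\phi_i(x,\sigma)=(\phi_i^0(x),\dots,\phi_i^\sigma(x),0,\dots,0)$. We regard $G^s$ as a function of the stacked vector that depends only on its part $s$.

*The slot problem.* For band $k$, divide time into *slots* of length $\ell_k$, and group these into *windows* of $S$ slots. Thus a window of band $k$ is a slot of band $k+1$. A *profile* $\sigma\in\{0,\dots,h\}^S$ bounds the patience in each slot of a window.

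Given a profile, each component of the band faces its own problem with $S$ stages. If it was present in state $x$ in slot $j-1$ of the window, it first observes $x'$, drawn from $P_i^{\ell_k}(x,\cdot)$. For slot $j$ it then has three options:

- *start* a new life, and be present in state $0$;
- be *absent*;
- *keep* its current life, and be present in state $x'$.

The last option requires that the component was present in slot $j-1$ and that

$$e_i^{\max(\sigma_{j-1},\sigma_j)}(x')\le R\omega_i.\tag{10}$$

The *outcome* is the vector $\Xi_i=(\lambda_{i,1},\dots,\lambda_{i,S},\gamma_i)$. Here $\lambda_{i,j}$ equals $\phi_i(x,\sigma_j)$ if the component is present in state $x$ in slot $j$, and is zero otherwise. The last coordinate is a cost per period:

$$\gamma_i=\frac{c_i}{S\ell_k}\,\#\{\text{starts}\}+\frac{D\omega_i}S\,\#\{\text{absent slots}\}.\tag{11}$$

By (9), (10) and $c_i\le S\ell_k\omega_i$, we have $|\Xi_i|\le C\omega_i$. Let $Q_k(\sigma)$ be the set of expected values of $\sum_i\Xi_i$, the sum being over band $k$, when the components use independent randomized policies. It is a compact convex set of fixed dimension.

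A *plan* covers $\ell_{k^*+1}$ periods. It assigns a profile and such policies to every window of every band. It also assigns a patience to each slot of band 1, not exceeding the profile value of any slot that contains it. The *value* of the plan is the time average of

$$G^s(\Lambda)+\sum_i E\gamma_i,$$

where $s$ is the current patience and $\Lambda$ is the expected sum of the current stacked features of all slow components.

The least value of a plan is $G_{k^*}(h,0)$, where

$$G_0(s,\Lambda)=\min_{s'\le s}G^{s'}(\Lambda),$$

$$G_k(s,\Lambda)=\min_\sigma\ \min_{(\lambda,\gamma)\in Q_k(\sigma)}\Big[\gamma+\frac1S\sum_{j=1}^SG_{k-1}(s\wedge\sigma_j,\Lambda+\lambda_j)\Big].\tag{12}$$

All these functions are $C$-Lipschitz in $\Lambda$, with the same constant.

LEMMA 6. *A plan of value at most $G_{k^*}(h,0)+\epsilon$ can be computed efficiently.*

PROOF. A linear function is maximized over $Q_k(\sigma)$ by backward induction, one component at a time. Do this for a net of directions of mesh $\mu$. Comparison of support functions shows that the convex hull of the maximizers is within $C\mu$ of $Q_k(\sigma)$. By Carathéodory's theorem, mixtures of a bounded number of them, with weights on a grid of mesh $\mu$, form a $C\mu$-net of $Q_k(\sigma)$.

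Solve (12) using these nets, with $\Lambda$ rounded to a grid of mesh $\mu$ in the bounded region $|\Lambda|\le C$. The total error is at most $Ck^*\mu$. Taking $\mu=\epsilon/(Ck^*)$ gives tables of size at most $(Ck^*)^C$. Since $k^*\le C\log 2n$, this is at most a constant times $n$. ■

**6. Carrying out a plan.** A plan allows components to be absent, and it ignores deterioration within a slot. A real strategy can do neither. We gain the necessary slack by running the plan slightly faster than real time.

LEMMA 7. *A plan of value $\hat v$ yields a cyclic strategy that runs efficiently and has cost at most $(1+O(\epsilon))\hat v+O(\epsilon)$.*

PROOF. Give each slot of band $k$ exactly $(1-\delta)\ell_k$ real periods. This is a whole number of blocks, and the slots remain nested. A cycle is one run of the plan. Replacing all components at its start costs at most $2\zeta$ per period.

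For each slow component we maintain two simulated copies. The *model* plays the slot problem with the policy given by the plan. The *shadow* $Z_i(t)$ is driven by the real maps and can be replaced in any period. Both depend only on the maps of component $i$ and on its own private randomness. Drop the index $i$ and write $\ell=\ell_k$.

*The model and the shadow.* The model takes its maps from a queue, according to the following rules.

1. When a life of the model ends, the shadow is replaced and the queue is emptied. From then on the shadow is guarded, and every real map is appended to the queue. Each cycle also begins in this situation.
2. If the queue holds more than $\delta^2T+\ell$ maps when a life starts, the shadow is replaced once more and the queue is emptied.
3. While the model is present, it applies the oldest map of the queue in each real period. At the end of each slot it applies $\delta\ell$ further maps, taken from the queue while it is nonempty and drawn privately afterwards.
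4. If the model is present and the queue is empty at the start of slot $j$, the shadow stops being guarded and is said to *follow* the model. Suppose that, during such a slot, the current state $x$ of the model reaches $e^{\sigma_j}(x)>R\omega$. By (10), the life must end with this slot. We then apply rule 1 at once, instead of at the end of the slot, and the model finishes the slot with private maps.

Each map used by the model is independent of the model's past, so the model has the law prescribed by the plan. A following shadow is at most the current state of the model. This is because the model has applied every real map received since the queue was last emptied by rule 1 or 2, together with some private maps.

When a life starts, the queue has length at most $\delta^2T+\ell$, and it shrinks by $\delta\ell$ in each slot. Since $\ell\le\zeta T\le\delta^2T$, the shadow is guarded while the model is present for at most

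$$(\delta^2T+\ell)/\delta+2\ell\le4\delta T\tag{13}$$

periods per life. Rule 2 applies only after more than $\delta^2T$ periods of absence. Its cost $c=\omega T$ is therefore at most $\delta^{-2}\omega$ per absent period.

A residual component has a permanently guarded shadow and is always regarded as absent.

*The real strategy.* At the start of each block, replace the fast components, at a cost of at most $\epsilon$ per period. Let $y$ be the reference formed by the states of the models at the start of their current slots. It is admissible for the planned patience $s$.

Control the events and the fast components by a strategy for $J^s(y)$ that is optimal to within $\epsilon H$, with the proxies driven by the real maps. At each event, replace those slow and residual components whose shadows have been replaced since the previous event. Just after an event, each of these components is then at most its shadow.

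The models are independent, and their features have norm at most $C\omega_i$. Moreover $\omega_i\le B/T_i\le B/\ell_1$ for slow $i$. So the feature sum has expected distance at most $C\ell_1^{-1/2}$ from its mean. By (9) and the choice of $\ell_1$, the block problems cost at most the time average of $G^s(\Lambda)$ plus $3\epsilon$ per period.

*The remaining costs.* Suppose that an event occurs at time $t$. Until the next event, the expected amount by which the running cost of a component exceeds that of its proxy is at most

$$\sum_{u=0}^s\big(e^u(Z(t))-e^u(y)\big)^+,\tag{14}$$

where $e^u(y)=0$ for an absent component. We charge (14) in every period, whether or not there is an event. For a guarded shadow it is at most $(h+1)\omega$. Together with its replacements, a guarded shadow thus costs at most $(h+2)\omega$ per period, by Lemma 5(a).

For a following shadow, the term $u$ of (14) is at most the increase of $\min(e^u,R\omega)$ along the model during the current slot. These increases add up to at most $R\omega$ over a life. The total charge for following is therefore at most $(h+1)R\omega\ell\le\epsilon c$ per life, by (7).

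Using (13), a slow component costs at most

$$c+\epsilon c+4(h+2)\delta c\le(1+5\epsilon)c$$

per life, plus $(h+2+\delta^{-2})\omega\le D\omega$ per absent period. By (11), this is at most $(1+5\epsilon)/(1-\delta)$ times the time average of $E\gamma_i$ per real period. By (8), the residual components cost at most $2(h+2)\delta\le2\epsilon$ in total. Adding the costs proves the lemma. ■

**7. Existence of a good plan.** Assume that $g^*\le1$. We extract a plan from the optimal process. That process may respond to every component at every instant, and we must show that its slow components gain little from this.

Let $s(t)$ be the largest $s\le h_0$ such that

$$\sum_ie_i^s(Y_i(t))\le M+F(Y(t)).$$

The value $s=0$ always qualifies, and

$$E\sum_ie_i^{s(t)}(Y_i(t))\le M+1.\tag{15}$$

Call period $t$ *rash* if $s(t)<h_0$ and there is no event in periods $t+1,\dots,t+s(t)+1$. Let $h$ be the largest integer with $P(s(t)\ge h)\ge p$.

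LEMMA 8. *A period is rash with probability at most $p$. For the above value of $h$, we have $\sum_i\omega_i\le W$.*

PROOF. Given $Y(t)$ with $s(t)<h_0$, let $Z$ be the running cost that would be reached after $s(t)+1$ periods without replacement. It is a sum of independent terms in $[0,B]$, with mean above $M$. Chebyshev's inequality gives $P(Z\le M/2)\le4B/M$. If $t$ is rash and $Z>M/2$, then $\sum_{u=1}^{h_0}F(Y(t+u))>M/2$. This has probability at most $2h_0/M$. The two bounds add up to $p$.

Let $\mathcal B$ be the event $s(t)\ge h$, and let $z_i$ be a median of $Y_i(t)$ given $\mathcal B$. Then

$$e_i^h(z_i)\le\frac2p\,E\big[e_i^h(Y_i(t))1_{\mathcal B}\big].$$

Also $P(Y_i\le z_i)\ge p/2$, so Lemma 5(b) gives $c_i/\tau_i(z_i)\le2c_i\nu_i/p$. Sum over $i$, using (15) and $\sum_ic_i\nu_i\le1$. ■

Fix this $h$ and the corresponding classes. Divide the time of the optimal process into blocks, slots and windows of the nominal lengths $H$, $\ell_k$ and $\ell_{k+1}$. For slow $i$, write $\ell(i)$ for its slot length. We will use repeatedly the bound

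$$\sum_{i\text{ slow}}\omega_i\,\ell(i)\,\nu_i\le\zeta\sum_ic_i\nu_i\le\zeta.\tag{16}$$

Let $t_b$ be the first period of block $b$, and let $\mathcal F_b$ be the history up to and including $Y(t_b)$. Define $s_b$ as the largest $s\le h$ for which the expected fraction of periods $t$ in the block with $s(t)\ge s$, given $\mathcal F_b$, is at least $p$. The sequence $(s_b)$ is stationary. The expected fraction of periods with $s(t)>s_b$ is at most $2p$.

Call block $b$ *good* if, for every $L\ge1$, at least $qL$ of the blocks $b,\dots,b+L-1$ have $s_{b'}\ge s_b$. The maximal ergodic theorem [3] states that, for a stationary integrable sequence, the first term has nonnegative integral over the event that some partial sum is positive. Applying it to $q-1\{s_b\ge s\}$ gives $P(s_b=s,\ b\text{ not good})\le q$. So a block fails to be good with probability at most $p$. Put $s_b'=s_b$ if $b$ is good, and $s_b'=0$ otherwise.

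For slow $i$, define a state $\bar y_i$ for each slot, as follows. Let $t_0$ be the first period of the slot. We *reset* $\bar y_i$ to $0$ if the slot is the first of its window, or if $i$ was replaced during $(t_0-\ell(i),t_0]$. Otherwise $\bar y_i$ is the image of its previous value under the maps of the previous slot. By domination, $\bar y_i\le Y_i(t_0)$.

Let $\bar y^s(b)$ be the reference consisting of those current $\bar y_i$ for which $e_i^s(\bar y_i)\le R\omega_i$. Let $g_{\rm slow}=\sum_{i\text{ slow}}c_i\nu_i$.

LEMMA 9. *The expected time average of $J^{s_b'}(\bar y^{s_b'}(b))/H$ is at most $g^*-g_{\rm slow}+O(\epsilon)$.*

PROOF. Condition on $\mathcal F_b$ and fix $s\le h$. In the block problem with reference $\bar y^s(b)$, simulate the optimal process with the same maps. Copy its events and its replacements of fast components. Add an event in the first period, and whenever the patience $s$ requires one.

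The fast components are dominated by those of the optimal process. So is the proxy of $i$, as long as $i$ has not been replaced since the first period of its slot. After such a replacement, each event is followed by an expected proxy cost of at most $(h+1)R\omega_i$. Thus $J^s(\bar y^s(b))$ is at most the conditional expectation of the sum of three terms:

- the cost of the optimal process in the block, without its slow replacements;
- $K$ times the number of added events;
- $H(h+1)R\sum_i\omega_i1\{i\text{ is replaced in its current slot after the first period}\}$.

The last term does not depend on $s$, and its mean is at most $\epsilon H$ by (7) and (16).

Take $s=s_b$. If $s_b=h_0$, at most $pH$ events are forced by the patience. Otherwise each forced event comes $s_b+1$ periods after a period $t$ of the block that is rash or has $s(t)>s_b$. Counting also the first period, we expect at most $5pH$ added events in all.

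For $s=0$ there are at most $H$ added events, and we use this case only with probability at most $p$. Since $Kp\le\epsilon$, the lemma follows. ■

Given a profile $\sigma$ for a window, the optimal process induces a way of playing each slot problem. Start a life at each reset of $\bar y_i$. Keep it while (10) permits, and then be absent until the next reset. A present component is always in state $\bar y_i$. Let $\Xi(\sigma)$ be the sum of the resulting outcomes over the band.

The *realized profile* of a window has $\sigma_j=\max\{s_b':b\text{ in slot }j\}$.

LEMMA 10. *With the realized profiles, the expected time average of $\sum_{i\text{ slow}}\gamma_i$ is at most $g_{\rm slow}+3\epsilon$.*

PROOF. Starts occur at rate at most $\nu_i+1/(S\ell(i))$. Since $c_i/(S\ell(i))\le\zeta\omega_i$, they cost at most $g_{\rm slow}+\epsilon$. It remains to bound the absences.

Call $i$ *overexposed* in block $b$ if $e_i^{s_b}(Y_i(t_b))>R\omega_i$. In that case, consider any period $t$ of the block with $s(t)\ge s_b$. Either $i$ was replaced during $(t_b,t]$, or $e_i^{s(t)}(Y_i(t))>R\omega_i$. Given $\mathcal F_b$, the expected fraction of such periods is at least $p$. By (15) and (16),

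$$\sum_{i\text{ slow}}\omega_iP(i\text{ is overexposed in }b)\le\frac1p\Big(\zeta+\frac{M+1}R\Big).\tag{17}$$

Suppose that $i$ becomes absent in slot $j$ and stays absent for $L\ge3$ slots of its window. Write $\ell=\ell(i)$ and $s=\max(\sigma_{j-1},\sigma_j)$, so that $e_i^s(\bar y_i)>R\omega_i$ in slot $j$. There is no replacement of $i$ after the first period of slot $j$ until slot $j+L-2$ has ended. Hence $i$ is overexposed in every block of slots $j,\dots,j+L-2$ that has $s_b\ge s$.

Some block of slot $j-1$ or $j$ has $s_b'=s$. Either it is good, or $s=0$. In both cases, a fraction at least $q$ of the blocks from that one to the end of slot $j+L-2$ have $s_b\ge s$. There are at least $(L-2)\ell/H$ blocks in this range, and at most $\ell/H$ of them precede slot $j$. So $i$ is overexposed for at least $(q(L-2)-1)\ell$ periods of its absence.

It follows that every absence, including those with $L<3$, lasts at most $3\ell/q$ periods plus $1/q$ times its overexposed time. There is at most one absence per start. Using (16), (17) and $1/S\le\zeta$, the expected charge for absences per period is at most

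$$D\Big[\frac3q(\zeta+W\zeta)+\frac1{pq}\Big(\zeta+\frac{M+1}R\Big)\Big]\le2\epsilon.\qquad\blacksquare$$

The next lemma shows that the realized outcome of a band, however it was coordinated, is close to an outcome that independent policies attain in expectation.

LEMMA 11. *For each $\theta>0$ there is a constant $C_\theta$, depending only on $\theta,B,\epsilon,H$, such that in every window of band $k$*

$$E\max_\sigma\operatorname{dist}\big(\Xi(\sigma),Q_k(\sigma)\big)\le\theta\sum_i\omega_i+C_\theta\Big(\sum_i\omega_i^2\Big)^{1/2},$$

*where the sums are over band $k$.*

PROOF. Fix a profile $\sigma$ and a vector $u$ with $\|u\|_\infty\le1$. Let $v_{i,j}$ be the largest expected contribution of slots $j,\dots,S$ to $u\cdot\Xi_i$ in the slot problem of $i$. We evaluate it at what the induced play observes at the start of slot $j$, before its decision. The numbers $v_{i,1}$ are deterministic, and their sum is the maximum of $u\cdot\xi$ over $\xi\in Q_k(\sigma)$.

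The induced decisions depend only on the past. Bellman's inequality therefore gives

$$u\cdot\Xi(\sigma)-\max_{\xi\in Q_k(\sigma)}u\cdot\xi\le\sum_{j=2}^S\sum_i\big(v_{i,j}-E[v_{i,j}\mid\mathcal H_{j-1}]\big),$$

where $\mathcal H_{j-1}$ is the history up to the decisions for slot $j-1$. Given $\mathcal H_{j-1}$, the variable $v_{i,j}$ depends only on the maps of component $i$ during slot $j-1$. So the terms are conditionally independent over $i$, and they are bounded by $C\omega_i$. The right side thus has $L^2$ norm at most $C(\sum_i\omega_i^2)^{1/2}$.

The distance to the convex set $Q_k(\sigma)$ is the maximum of the left side over $u$. The left side is Lipschitz in $u$, with constant $C\sum_i\omega_i$. Taking a sufficiently fine finite net of vectors $u$, and all of the finitely many profiles, proves the lemma. ■

PROOF OF PROPOSITION 2. For each $h$ that is not discarded, compute a plan by Lemma 6 and a strategy by Lemma 7. Output the strategy with the smallest bound. The cycle length is at most $\ell_{k^*+1}\le Cn$. It remains to show that, when $g^*\le1$, the value $h$ of Lemma 8 satisfies

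$$G_{k^*}(h,0)\le g^*+O(\epsilon).\tag{18}$$

Fix a sample path of the optimal process over $\ell_{k^*+1}$ periods. Apply (12) in every window, from band $k^*$ down to band $1$. In each window use the realized profile $\sigma$ and the point of $Q_k(\sigma)$ nearest to $\Xi(\sigma)$. By the Lipschitz property, we may then replace this point by $\Xi(\sigma)$, at a price of $C$ times the distance.

Let $y(b)$ be the reference formed by the components present in block $b$, and let $\Lambda(b)$ be its stacked feature sum. The number $s_b'$ is at most the realized profile value of every slot that contains $b$. We obtain

$$G_{k^*}(h,0)\le\text{time average of }\Big[G^{s_b'}(\Lambda(b))+\sum_{i\text{ slow}}\gamma_i+C\sum_k\operatorname{dist}\big(\Xi(\sigma),Q_k(\sigma)\big)\Big].\tag{19}$$

By (10), $y(b)$ is obtained from $\bar y^{s_b'}(b)$ by removing components. So (9) bounds the first term in the bracket by $J^{s_b'}(\bar y^{s_b'}(b))/H+\epsilon$. By Lemmas 9 and 10, the first two terms contribute at most $g^*+O(\epsilon)$ in expectation.

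In band $k$ we have $\omega_i\le B/\ell_k$. By Lemma 11, the last term contributes at most

$$C\theta W+CC_\theta\sum_k(WB/\ell_k)^{1/2}.$$

Choose $\theta=\epsilon/(CW)$. The series is geometric, so the second summand is at most $C\ell_1^{-1/2}$ for a new constant $C$. This is at most $\epsilon$ by the choice of $\ell_1$. Taking expectations in (19) proves (18). ■
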